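# How often must a random constraint be reused? Repeated projections in primal-dual convex optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex minimization over a set that is accessible only through projections onto independently drawn convex supersets. Their law is arbitrary. We assume that the family is linearly regular and that the feasible set has nonempty relative interior.

For Lipschitz objectives and bounded feasible sets, we compare methods that make $N$ projections and use each drawn set at most $\ell$ times. For suitable fixed conditioning constants and unrestricted dimension, we prove that the best worst-case error is $N^{-1/2+o(1)}$ whenever $\ell=o(\ln N/\ln\ln N)$. The lower bound holds for all randomized methods, with a known linear objective, on instances in which a single drawn set can determine the solution.

On the same class we obtain the error $O(1/\sqrt{N\ell})$ for every $\ell\le N$, which is optimal for $\ell=N$. The method is built from a primal-dual algorithm that revisits its samples with geometric probabilities. If a Kuhn–Tucker pair exists, this algorithm converges weakly almost surely with constant step sizes.

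**Keywords:** constrained convex optimization, primal-dual algorithm, random projections, linear regularity, oracle complexity.

## 1 Introduction

### 1.1 State of the art and context

This paper concerns the following problem.

**Problem 1.1** Let $\mathcal H$ and $\mathcal G$ be separable real Hilbert spaces. Let $f\in\Gamma_0(\mathcal H)$ and $g\in\Gamma_0(\mathcal G)$, let $h:\mathcal H\to\mathbb R$ be convex with a $\mu^{-1}$-Lipschitz gradient, and let $L:\mathcal H\to\mathcal G$ be linear and bounded. Let $(\Xi,\nu)$ be a probability space. Let $(C_\xi)_{\xi\in\Xi}$ be closed convex sets containing a nonempty closed convex set $C$, with $(\xi,x)\mapsto P_{C_\xi}x$ measurable. Assume the following.

- **(A1)** For some $\kappa\ge1$ and every $x\in\mathcal H$, we have $d_C(x)^2\le\kappa\int d_{C_\xi}(x)^2\,d\nu(\xi)$.
- **(A2)** For some $z\in C$ and $r>0$, we have $B(z,r)\cap(z+V)\subset C$, where $V=\overline{\operatorname{span}}(C-z)$.

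The problem is to
$$\operatorname*{minimize}_{x\in C}\ F(x):=f(x)+g(Lx)+h(x).\tag{1.1}$$

Assumption (A1) is the usual linear regularity condition [13, 14, 16]. Assumption (A2) always holds in finite dimension.

The thesis [T] and the article [3], building on [4], insert random projections into the primal-dual method of [8, 19]. There the sets are finitely many and carry a priori information, meaning that $C$ contains an unconstrained minimizer of $F$. Among the closing questions of [T] are how the projections are best organized, and how to treat continuous laws. We address both, for constraints that need not be redundant.

Random constraint methods [6, 14, 16, 20] draw a constraint, use it once and discard it. For infinitely many constraints and general convex objectives, the best dimension-free rates we know of are $O(N^{-1/2})$, up to logarithmic factors; see also [9]. These rates are usually called optimal by comparison with lower bounds for noisy or black-box objectives. Such bounds say nothing when the objective is known. For finitely many sets, $O(1/N)$ rates are available if one stores a dual vector for every set [11, 12], which is impossible for a continuous law.

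We show that the possibility of returning to a drawn set separates these two rates. An **$(N,\ell)$-method** makes at most $N$ steps. At each step it chooses a point, then either draws a new set independently from $\nu$ or selects a previous draw, and receives the projection of the point onto that set. Each draw is used at most $\ell$ times, and the sets are seen only through these projections. The method knows $F$ and the constants of the problem. Its choices and its output are arbitrary Borel functions of its random seed and of the previous answers.

If $F$ is $G$-Lipschitz and $F^*=\min_CF$, we measure the error by
$$\operatorname{err}(x)=F(P_Cx)-F^*+G\,d_C(x).$$
This quantity bounds both $|F(x)-F^*|$ and $G\,d_C(x)$.

**Theorem 1.2** *Consider the instances of Problem 1.1 in which $F$ is real-valued and $G$-Lipschitz, $C\subset B(z,sr)$ with $s\ge1$, and a given point $x^0$ lies within distance $R$ of a solution. Let $1\le\ell\le N$.*

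*(i) Some $(N,\ell)$-method satisfies, on every such instance,*
$$\mathbb E\operatorname{err}\le\frac{6400\,\kappa sGR}{\sqrt{N\ell}}.$$

*(ii) If $\ell\le\ln(10N)$, there are a Euclidean space and a linear $F$ such that every $(N,\ell)$-method has an instance with $\kappa=200$, $s=5$, $G=R=1$ and*
$$\mathbb E\operatorname{err}\ge\frac{1}{10\sqrt N\,(100\ln(10N))^{2\ell}}.$$

*(iii) There are a Euclidean space and a linear $F$ such that every $(N,N)$-method has an instance with $\kappa=500$, $s=9$, $G=R=1$ and $\mathbb E\operatorname{err}\ge1/(32(N+1))$.*

Fix $\kappa=500$, $s=9$ and $G=R=1$, and allow all dimensions. The best worst-case error is then $N^{-1/2+o(1)}$ if $\ell=o(\ln N/\ln\ln N)$, and it has exact order $1/N$ if $\ell=N$. In particular, momentum, minibatches and stored cutting planes cannot improve the exponent $1/2$ while the reuse stays bounded.

The obstruction in (ii) is not a lack of samples, since for $\ell=N$ the method in (i) draws only $O(\ln^2N)$ sets on average. The hard instances have dimension $N^{1+o(1)}$ in the range above, and their feasible sets lie in a proper subspace.

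Two new tools are used. The first is the existence of geometrically decaying Lagrange multipliers on an infinite sample (Proposition 1.5). The second is a random polyhedral cone in which any short adaptive sequence of projections activates few inequalities (Proposition 4.1).

Several ingredients are borrowed. The extrapolation step and its Lyapunov inequality come from [4] and [T]. The correction vectors are a damped version of the Dykstra-type corrections in [12]. The last phase of Section 3 adapts recursive regularization [1]. Proposition 4.1 uses the support-constraint argument of scenario optimization [5]. Part (iii) adapts the chain constructions of [15, 21].

Section 2 presents the algorithm, Section 3 proves (i), and Section 4 proves (ii) and (iii).

### 1.2 Notation

We follow [2]. Thus $P_C$, $d_C$ and $N_C$ are the projector, the distance and the normal cone of $C$, and $B(z,r)$ is a closed ball. The class $\Gamma_0(\mathcal H)$ consists of the proper lower semicontinuous convex functions. The random variables $(\xi_i)_{i\ge1}$ are independent with law $\nu$. We write $C_i=C_{\xi_i}$ and
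$$\pi_i=\frac1{12\kappa}\Big(1-\frac1{12\kappa}\Big)^{i-1}\qquad(i\ge1).\tag{1.2}$$

### 1.3 Alternative formulation and preliminaries

**Problem 1.3** In the setting of Problem 1.1, find $(x,u)\in\mathcal H\times\mathcal G$ such that
$$0\in\partial f(x)+L^*u+\nabla h(x)+N_C(x),\qquad Lx\in\partial g^*(u).$$
The set of these Kuhn–Tucker pairs is denoted by $Z$. If $(x,u)\in Z$, then $x$ solves (1.1).

We first record the standard dual form of linear regularity.

**Lemma 1.4** *Let $\hat x\in C$ and $v\in N_C(\hat x)$. There exists $w^v\in L^2(\nu;\mathcal H)$ with $w^v(\xi)\in N_{C_\xi}(\hat x)$ a.e., $\int w^v=v$ and $\int\|w^v\|^2\le\kappa\|v\|^2$.*

**Proof.** Let $D$ be the set of integrals of those selections of $\xi\mapsto N_{C_\xi}(\hat x)$ that have $L^2$ norm at most one. It is convex and weakly compact.

Fix $y\in\mathcal H$. As $t\downarrow0$, the sets $(C_\xi-\hat x)/t$ increase to a dense subset of the tangent cone. Therefore $(\hat x+ty-P_{C_\xi}(\hat x+ty))/t$ tends to $n(\xi):=P_{N_{C_\xi}(\hat x)}y$, and its norm is at most $\|y\|$. We also have $t\langle v\mid y\rangle\le\|v\|\,d_C(\hat x+ty)$. By (A1) and dominated convergence,
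$$\langle v\mid y\rangle\le\sqrt\kappa\,\|v\|\,\|n\|_{L^2}.$$
Since $\langle\int n\mid y\rangle=\|n\|_{L^2}^2$, the support function of $D$ at $y$ is at least $\|n\|_{L^2}$. By separation, $v\in\sqrt\kappa\|v\|D$. ∎

Averaging $w^v$ over $i$ samples recovers $v$ only up to an error of order $i^{-1/2}$. Under (A2), the error can be made to decay geometrically.

**Proposition 1.5** *Let $\hat x\in C$ and $v\in N_C(\hat x)$, and let $s\ge1$ satisfy $\|\hat x-z\|\le sr$. There are random vectors $v_i$, measurable with respect to $(\xi_j)_{j\ge1}$, such that almost surely $v_i\in N_{C_i}(\hat x)$ and $\sum_iv_i=v$, and*
$$|||(v_i)|||:=\Big(\sum_{i\ge1}\pi_i^{-2}\,\mathbb E\|v_i\|^2\Big)^{1/2}\le20\kappa s\|v\|.\tag{1.3}$$

**Proof.** The cone $K=N_C(\hat x)$ contains $V^\perp$ and every $N_{C_\xi}(\hat x)$. In particular $P_VK\subset K$. Put $\beta(y)=\langle y\mid\hat x-z\rangle/r$. Testing $y\in K$ against the ball in (A2) gives
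$$\|P_Vy\|\le\beta(y)\le s\|P_Vy\|.\tag{1.4}$$
Hence $S=\{y\in K\cap V:\beta(y)=1\}$ is a weakly compact convex subset of the unit ball.

*Step 1: extreme directions.* If $y\in V^\perp$, then $\beta(w^y)$ is nonnegative and has integral zero. By (1.4), $w^y\in V^\perp$ a.e.

Let $b$ be an extreme point of $S$. For measurable $E\subset\Xi$, the vectors $P_V\int_Ew^b$ and $P_V\int_{\Xi\setminus E}w^b$ lie in $K\cap V$ and add up to $b$. By extremality, $P_V\int_Ew^b=\beta(\int_Ew^b)\,b$. As $E$ is arbitrary, $P_Vw^b=\beta(w^b)\,b$ a.e. Put $e=b/\|b\|$ and $w^e=w^b/\|b\|$. Then $P_Vw^e=a\,e$ for a function $a$ with $0\le a\le\|w^e\|$.

*Step 2: a contraction on $\mathbb R_+e+V^\perp$.* Set $t=1/(3\kappa)$ and $\chi=\min\{1,1/(ta)\}$. Since $1-\chi\le ta/4$,
$$\Big\|\int\chi w^e-e\Big\|\le\frac t4\int\|w^e\|^2\le\frac1{12}.$$
Fix a dense sequence $(y_n)$ in the unit sphere of $V^\perp$. For $y\in V^\perp\setminus\{0\}$, put $\tilde w^y=\|y\|\,w^{y_n}$, where $n$ is the first index with $\|y_n-y/\|y\|\|\le1/12$. Put $\tilde w^0=0$. For $c=\alpha e+y$ with $\alpha\ge0$ and $y\in V^\perp$, define
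$$U_c(\xi)=t\big(\alpha\chi(\xi)w^e(\xi)+\tilde w^y(\xi)\big).$$
This map is jointly measurable in $(c,\xi)$. Outside a null set that does not depend on $c$, we have $U_c(\xi)\in N_{C_\xi}(\hat x)$. There also $c-U_c(\xi)\in\mathbb R_+e+V^\perp$, because $t\chi a\le1$.

From $\alpha+\|y\|\le\sqrt2\|c\|$ we get
$$\Big\|\int U_c-tc\Big\|\le\frac t6\|c\|,\qquad\int\|U_c\|^2\le2t^2\kappa\|c\|^2=\frac{2t}3\|c\|^2.$$
Consequently $\int\|c-U_c\|^2\le(1-t)\|c\|^2$.

Starting from $c_0=c$, set $v_i=U_{c_{i-1}}(\xi_i)$ and $c_i=c_{i-1}-v_i$. Then $c_i\to0$ a.s. and $\mathbb E\|v_i\|^2\le\frac{2t}3(1-t)^{i-1}\|c\|^2$. Since $\pi_i=\frac t4(1-\frac t4)^{i-1}$ and $(1-t)/(1-\frac t4)^2\le1-\frac t2$,
$$|||(v_i)|||^2\le\frac{16}{t^2}\cdot\frac{2t}3\cdot\frac2t\,\|c\|^2=192\kappa^2\|c\|^2\le(14\kappa\|c\|)^2.$$
With $\alpha=0$, this construction covers $V^\perp$ even if $S$ is empty.

*Step 3: general normals.* Consider the sequences $(v_i)$ with $v_i\in N_{C_i}(\hat x)$ a.s., $|||(v_i)|||\le14\kappa$ and an a.s. constant sum. Summation is a bounded operator from the Hilbert space normed by $|||\cdot|||$ into $L^2$. These sequences therefore form a weakly compact convex set, and so do their sums.

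By Step 2, the set of sums contains the extreme points of $S$. By the Krein–Milman theorem it contains $S$. Finally, $P_Vv$ is either zero or an element of $\beta(v)S$. Adding representations of $P_Vv$ and $P_{V^\perp}v$ gives the bound $14\kappa(s\|P_Vv\|+\|P_{V^\perp}v\|)\le20\kappa s\|v\|$. ∎

We also use two known results.

**Lemma 1.6** [17] *If $(a_k)$ and $(b_k)$ are nonnegative and adapted, and $\mathbb E(a_{k+1}\mid\mathcal F_k)+b_k\le a_k$, then almost surely $(a_k)$ converges and $\sum_kb_k<\infty$.*

**Lemma 1.7** (Gordon [10]; see also [18]) *Let $\mathsf G$ be a standard Gaussian matrix with $D$ rows. Let $\mathcal T$ be a closed set of unit vectors, and let $w(\mathcal T)=\mathbb E\sup_{v\in\mathcal T}\langle\omega\mid v\rangle$, where $\omega$ is a standard Gaussian vector. For $t>0$, with probability at least $1-e^{-t^2/2}$,*
$$\min_{v\in\mathcal T}\|\mathsf Gv\|\ge\sqrt{D-1}-w(\mathcal T)-t.$$

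## 2 Repeated random projections in convex optimization

In this section the method picks a geometric index at each iteration and projects onto the sample with that index. A sample is drawn only when its index first appears. For a sequence $q=(q_i)_{i\ge1}$ in $\mathcal H$, we write $m(q)=\frac12\sum_i\pi_iq_i$ and $\|q\|^2=\sum_i\|q_i\|^2$.

**Theorem 2.1** *Consider Problem 1.3 and assume that $Z\ne\emptyset$. Let $\tau\in\,]0,2\mu[$ and $\gamma>0$ satisfy $\gamma\|L\|^2<\frac1\tau-\frac1{2\mu}$. Let $(J_k)_{k\ge1}$ be independent with law $(\pi_i)$, and independent of $(\xi_i)$. Take $x^0=\bar x^0\in\mathcal H$, $u^0\in\mathcal G$ and $q^0=0$. With $i=J_{k+1}$, iterate*
$$\left\lfloor\begin{aligned}
u^{k+1}&=\operatorname{prox}_{\gamma g^*}(u^k+\gamma L\bar x^k)\\
p^{k+1}&=\operatorname{prox}_{\tau f}\big(x^k-\tau(L^*u^{k+1}+\nabla h(x^k))-m(q^k)\big)\\
\delta_i^{k+1}&=p^{k+1}-P_{C_i}(p^{k+1}+q_i^k)\\
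x^{k+1}&=p^{k+1}-\tfrac12\delta_i^{k+1}\\
q_i^{k+1}&=q_i^k+\delta_i^{k+1},\qquad q_j^{k+1}=q_j^k\quad(j\ne i)\\
\bar x^{k+1}&=x^{k+1}+p^{k+1}-x^k.
\end{aligned}\right.\tag{2.1}$$
*Then, almost surely, $(x^k,u^k)$ converges weakly to a point of $Z$.*

**Proof.** For the analysis, define $\delta_i^{k+1}$ by the same formula for every $i$. Let $\mathbb E_k$ denote expectation conditional on $(\xi_i)$ and $J_1,\dots,J_k$.

*Step 1: the projection step.* Let $y,\hat x\in C$, and let $\hat q_i\in N_{C_i}(\hat x)$ with $\|\hat q\|<\infty$. Drop the iteration indices and put $c_i=p-\delta_i$. Since $q_i+\delta_i\in N_{C_i}(c_i)$,
$$\langle q_i+\delta_i\mid c_i-y\rangle\ge0\ge\langle\hat q_i\mid c_i-\hat x\rangle.$$
It follows that
$$\tfrac12\big(\|q_i+\delta_i-\hat q_i\|^2-\|q_i-\hat q_i\|^2+\|\delta_i\|^2\big)\le\langle q_i+\delta_i\mid p-y\rangle-\langle\hat q_i\mid p-\hat x\rangle.$$
Add the expansion of $\|p-\delta_i/2-y\|^2$ and average over $i$. This gives
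$$\begin{aligned}
&\mathbb E_k\big(\|x^{k+1}-y\|^2+\tfrac12\|q^{k+1}-\hat q\|^2\big)+\tfrac14\sum_i\pi_i\|\delta_i^{k+1}\|^2\\
&\quad\le\|p^{k+1}-y\|^2+\tfrac12\|q^k-\hat q\|^2+2\langle m(q^k)\mid p^{k+1}-y\rangle-2\langle m(\hat q)\mid p^{k+1}-\hat x\rangle.
\end{aligned}\tag{2.2}$$

*Step 2: the sampled problem.* By (A1), almost surely $\sup_id_{C_i}\ge d_C/\sqrt\kappa$ on a countable dense set, and hence everywhere. Thus $\bigcap_iC_i=C$ a.s.

Let $\tilde Z$ be the set of $(x,u,q)$ such that $\|q\|<\infty$, $q_i\in N_{C_i}(x)$ for all $i$, and
$$0\in\partial f(x)+L^*u+\nabla h(x)+m(q)/\tau,\qquad Lx\in\partial g^*(u).$$
For every such triple, $(x,u)\in Z$. Proposition 1.5, applied at a point of $Z$ with $q_i=2\tau v_i/\pi_i$, shows that $\tilde Z\neq\emptyset$ a.s. Fix a realization of $(\xi_i)$ with these properties.

*Step 3: a Lyapunov inequality.* Let $(\hat x,\hat u,\hat q)\in\tilde Z$. Set $c=\frac1\tau-\frac1{2\mu}$, $d^0=0$, $d^k=p^k-x^{k-1}$, and
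$$\begin{aligned}
a_k&=c\|d^k\|^2+2\langle Ld^k\mid u^k-\hat u\rangle+\gamma^{-1}\|u^k-\hat u\|^2,\\
b_k&=c\|d^k\|^2-2\langle Ld^k\mid u^{k+1}-u^k\rangle+\gamma^{-1}\|u^{k+1}-u^k\|^2.
\end{aligned}$$
Both quadratic forms are coercive because $\gamma\|L\|^2<c$. Monotonicity of $\partial f$ and $\partial g^*$ gives
$$\big\langle-\tau^{-1}(d^{k+1}+m(q^k-\hat q))-L^*(u^{k+1}-\hat u)-\nabla h(x^k)+\nabla h(\hat x)\ \big|\ p^{k+1}-\hat x\big\rangle\ge0,$$
$$\big\langle\gamma^{-1}(u^k-u^{k+1})+L(x^k+d^k-\hat x)\ \big|\ u^{k+1}-\hat u\big\rangle\ge0.$$
Cocoercivity gives $\langle\nabla h(x^k)-\nabla h(\hat x)\mid p^{k+1}-\hat x\rangle\ge-\|d^{k+1}\|^2/(4\mu)$. Adding these inequalities and multiplying by $2\tau$, we obtain
$$\|p^{k+1}-\hat x\|^2+2\langle m(q^k-\hat q)\mid p^{k+1}-\hat x\rangle+\tau(a_{k+1}+b_k)\le\|x^k-\hat x\|^2+\tau a_k.$$
When this is added to (2.2) with $y=\hat x$, the terms containing $m$ cancel.

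Lemma 1.6 now shows that, almost surely,
$$d^k\to0,\qquad u^{k+1}-u^k\to0,\qquad\sum_i\pi_i\|\delta_i^k\|^2\to0,\tag{2.3}$$
and that $\|x^k-\hat x\|^2+\frac12\|q^k-\hat q\|^2+\frac\tau\gamma\|u^k-\hat u\|^2$ converges. By separability, one null set serves for all points of $\tilde Z$, as in [7, Proposition 2.3].

*Step 4: cluster points.* Let $\mathcal Q$ be the Hilbert space of sequences with scalar product $\frac1{2\tau}\sum_i\pi_i\langle q_i\mid q_i'\rangle$. On $\mathcal H\times\mathcal G\times\mathcal Q$, consider
$$(x,u,q)\mapsto\big(\partial f(x)+\nabla h(x)+L^*u+m(q)/\tau,\ \ \partial g^*(u)-Lx,\ \ (N_{C_i}^{-1}(q_i)-x)_i\big).$$
This operator is the sum of a subdifferential and a bounded skew operator, so it is maximally monotone [2, Corollary 25.5]. At $(p^{k+1},u^{k+1},q^k+\delta^{k+1})$, one of its values is
$$\Big(\frac{m(\delta^{k+1})-d^{k+1}}\tau+\nabla h(p^{k+1})-\nabla h(x^k),\ \ \frac{u^k-u^{k+1}}\gamma+L(d^k-d^{k+1}),\ \ -\delta^{k+1}\Big).$$
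This tends strongly to zero by (2.3). The graph is sequentially weak-strong closed [2, Proposition 20.38], and $\ell^2(\mathcal H)$ embeds continuously in $\mathcal Q$. Hence every weak sequential cluster point of $(x^k,u^k,q^k)$ in $\mathcal H\times\mathcal G\times\ell^2(\mathcal H)$ lies in $\tilde Z$. Opial's lemma [2, Lemma 2.47] and Fubini's theorem finish the proof. ∎

**Remark 2.2**

1. **Storage.** After $k$ iterations, the expected number of stored sets and vectors $q_i$ is at most $\mathbb E\max_{j\le k}J_j\le1+12\kappa(1+\ln k)$.
2. **A priori information.** The step-size condition is the one in [T, Theorem 3.1]. That algorithm corresponds to removing $q$, taking full projection steps and using a new draw at each iteration.
3. **Stochastic decoupling.** With finitely many sets, $L=0$, and the factors $\frac12$ replaced by $1$, the update becomes that of [12].

## 3 Rates with limited reuse

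We limit the reuse by restarting (2.1) with new samples. Only projections are counted, so we may use the proximity operator of $F$ itself.

Work in the setting of Theorem 1.2 and put $A=20\kappa s$. For $x\in\mathcal H$ and $\alpha>0$, set
$$\varphi=F+\frac{\|\cdot-x\|^2}{2\alpha},\qquad M_\alpha(x)=\min_C\varphi.$$
An **epoch** with data $(x,\alpha,n)$ runs $n$ iterations of (2.1) from $x$ on new samples, with $f=\varphi$, $g=h=0$, $L=0$ and $\tau=\alpha/n$. It returns
$$x^+=\frac12\Big(x^n+\frac1n\sum_{k=1}^np^k\Big).$$
No draw is used more than $n$ times.

**Proposition 3.1** *Let $n\ge4A$, and let $\hat x$ minimize $\varphi$ over $C$. For every $y\in C$,*
$$\mathbb E\|x^+-y\|^2\le\|x-y\|^2-\alpha\big(F(\hat x)-F(y)\big)-\tfrac38\|x-\hat x\|^2+2\alpha^2(GA/n)^2.\tag{3.1}$$

**Proof.** Choose $v\in N_C(\hat x)$ with $-v\in\partial\varphi(\hat x)$. Then $\|v\|\le G+\|x-\hat x\|/\alpha$. Take $(v_i)$ from Proposition 1.5 and set $\hat q_i=2\tau v_i/\pi_i$. Thus $m(\hat q)=\tau v$ and $\frac12\mathbb E\|\hat q\|^2\le2\tau^2A^2\|v\|^2$.

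Write $p=p^{k+1}$. Strong convexity of $\varphi$ gives
$$\|p-y\|^2+2\langle m(q^k)\mid p-y\rangle\le\|x^k-y\|^2-2\tau\big(\varphi(p)-\varphi(y)\big)-\tfrac1n\|p-y\|^2.$$
Moreover, $-2\tau\langle v\mid p-\hat x\rangle\le2\tau(\varphi(p)-\varphi(\hat x))$. Insert both bounds in (2.2), take expectations and sum over $k$:
$$\mathbb E\|x^n-y\|^2+\frac1n\sum_{k=1}^n\mathbb E\|p^k-y\|^2\le2\|x-y\|^2-2\alpha\big(M_\alpha(x)-F(y)\big)+2\tau^2A^2\|v\|^2.$$
The left side is at least $2\,\mathbb E\|x^+-y\|^2$. Since $n\ge4A$, we have $\tau^2A^2\|v\|^2\le2\alpha^2(GA/n)^2+\frac18\|x-\hat x\|^2$, and (3.1) follows. ∎

**Proof of Theorem 1.2(i).** Let $x^*$ be a solution with $\|x^0-x^*\|\le R$, and set $n=\min\{\ell,\lfloor N/10\rfloor\}$. Suppose first that $n\ge4A$. Put
$$K=\lfloor N/(10n)\rfloor,\qquad\Gamma=GA/n,\qquad\alpha=\frac R{6\Gamma\sqrt K}.$$

*First phase.* Run $K$ consecutive epochs with parameters $(\alpha,n)$, starting at $x^0$. With $y=x^*$, the two subtracted terms in (3.1) add up to at least $\frac34\alpha(M_\alpha(x)-F^*)$. Let $\tilde x_0$ be the average of the $K$ starting points. Telescoping and convexity of $M_\alpha$ give
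$$\mathbb EM_\alpha(\tilde x_0)-F^*\le\frac{4R^2}{3\alpha K}+\frac83\alpha\Gamma^2.$$

*Second phase.* Let $j^*$ be the first integer with $(7/8)^{j^*}n<4A$. Set $\alpha_j=(5/8)^j\alpha$ and $n_j=\lceil(7/8)^jn\rceil$. For $0\le j<j^*$, let $\tilde x_{j+1}$ be the output of the epoch $(\tilde x_j,\alpha_j,n_j)$.

Apply (3.1) with $y=\hat x$, and use $\hat x$ as a competitor in $M_{\alpha_{j+1}}(\tilde x_{j+1})$. This gives
$$\mathbb EM_{\alpha_{j+1}}(\tilde x_{j+1})\le\mathbb EM_{\alpha_j}(\tilde x_j)+\tfrac85(40/49)^j\alpha\Gamma^2.$$
These increments add up to less than $9\alpha\Gamma^2$.

For any $x\in\mathcal H$ and $y\in C$, we have $\operatorname{err}(x)\le F(y)-F^*+2G\|x-y\|$. Hence $\operatorname{err}(x)\le M_a(x)-F^*+2aG^2$ for every $a>0$. Also $\alpha_{j^*}\le(7/8)^{2j^*}\alpha\le16\alpha A^2/n^2$. Altogether,
$$\mathbb E\operatorname{err}(\tilde x_{j^*})\le\frac{4R^2}{3\alpha K}+44\alpha\Gamma^2\le\frac{16RGA}{n\sqrt K}\le\frac{320RGA}{\sqrt{N\ell}},$$
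because $n\ge\ell/20$ and $nK\ge N/20$. The method makes at most $(K+9)n\le N$ projections, and every epoch has length at most $\ell$.

*The case $n<4A$.* Here $\ell<80A$, and we use the classical iteration [14, 16]
$$p^{k+1}=\operatorname{prox}_{\alpha F}x^k,\qquad x^{k+1}=P_{C_{k+1}}p^{k+1}.$$
The function $\Psi=F-F^*+2Gd_C$ is convex and dominates $\operatorname{err}$. By (A1), conditionally on the past,
$$\begin{aligned}\mathbb E\|x^{k+1}-x^*\|^2&\le\|x^k-x^*\|^2-2\alpha\big(F(p^{k+1})-F^*\big)-d_C(p^{k+1})^2/\kappa\\&\le\|x^k-x^*\|^2-2\alpha\Psi(p^{k+1})+4\kappa\alpha^2G^2.\end{aligned}$$
With $\alpha=R/(2G\sqrt{\kappa N})$, the average of $p^1,\dots,p^N$ has expected error at most $2GR\sqrt{\kappa/N}\le80\kappa sGR/\sqrt{N\ell}$. ∎

## 4 Lower bounds

### 4.1 A random cone with few active inequalities

Let $T\ge2$ be an integer, and put $\Lambda=\ln(2T)$ and $B=\lceil\log_2T\rceil+1\le3\Lambda$. For $0\le b<B$, let $Y_b=\mathbb R^{D_b}$ with $D_b=2^b\lceil51\Lambda\rceil$. Set $Y=\bigoplus_bY_b$ and $\mathcal H=\mathbb R\times\mathbb R^T\times Y$.

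Let $\omega_{j,b}\in Y_b$, for $0\le j\le T$, be independent standard Gaussian vectors. For $1\le j\le T$, define
$$\rho_{j,b}=\omega_{0,b}+\omega_{j,b},\qquad\theta_j=\big(\rho_{j,b}/\sqrt{BD_b}\big)_b\in Y.$$
Given signs $\varepsilon\in\{\pm1\}^T$, put $a_j=(-1,\varepsilon_je_j,\theta_j)$ and
$$Q=\{w\in\mathcal H:\langle a_j\mid w\rangle\le0\ \text{ for }1\le j\le T\}.$$
A standard Gaussian vector in $\mathbb R^D$ has norm above $2\sqrt D$ with probability at most $e^{-D/2}$. Therefore
$$\mathbb P\big(\max_j\|\theta_j\|>3\big)\le TB(2T)^{-25}\le\frac1{2T}.\tag{4.1}$$

The vectors $a_j$ are linearly independent. Hence $P_Qq=q-\sum_j\lambda_ja_j$ with unique multipliers $\lambda_j\ge0$. We call $j$ **active** if $\lambda_j>0$.

The construction works as follows. After $m$ inequalities have been active, the common term $\omega_{0,b}$ is still poorly known in a block of dimension about $m\Lambda$, so the next query cannot cancel it. The resulting component in $Y$ perturbs the inequalities at random, and only a few of them can be active.

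**Proposition 4.1** *Fix $\varepsilon$. Let $q^1,\dots,q^\ell\in\mathcal H$ be queries, each of which is a Borel function of the preceding answers $w^i=P_Qq^i$. Let $A_l$ be the set of indices that are active in at least one of the first $l$ projections. Then*
$$\mathbb E|A_\ell|\le(200\Lambda)^{2\ell}.$$

**Proof.** For $I\subset\{1,\dots,T\}$, let $q^l(I)$ and $w^l(I)$ be the queries and answers obtained when only the inequalities in $I$ are kept. They depend only on $(\theta_j)_{j\in I}$. Deleting inequalities with zero multipliers does not change a projection. By induction,
$$I\supset A_{l-1}\quad\Longrightarrow\quad q^l(I)=q^l.\tag{4.2}$$
Fix $l$. Let $\lambda$ be the multiplier vector of the $l$-th projection, and let $y^l$ be the $Y$-component of $w^l$. On $Y$ we use the norm
$$\sigma(y)=\Big(\sum_b\frac{\|y_b\|^2}{BD_b}\Big)^{1/2}\le\|y\|.$$

*Step 1: new multipliers force a component in $Y$.* We claim that, with probability at least $1-1/(2T)$,
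$$\sum_{j\notin A_{l-1}}\lambda_j\le312\,(|A_{l-1}|+1)\,\Lambda^{3/2}\sigma(y^l).\tag{4.3}$$

Fix a deterministic set $I$ with $m=|I|<T$, and choose $b$ with $m+1\le2^b<2(m+1)$. Condition on $(\theta_j)_{j\in I}$. Let $E\subset Y_b$ be the orthogonal complement of the vectors $\rho_{j,b}$, $j\in I$, and of the $Y_b$-component of $q^l(I)$. Then $\dim E-1\ge49(m+1)\Lambda$.

A covariance computation shows that
$$\omega'=\sqrt{m+1}\,\Big(\omega_{0,b}-\frac1{m+1}\sum_{j\in I}\rho_{j,b}\Big)$$
is standard Gaussian and independent of $(\theta_j)_{j\in I}$. The vectors $\omega_{j,b}$, $j\notin I$, $j\geq 1$, are independent of both. For any nonnegative vector $c=(c_j)_{j\notin I}$,
$$P_E\sum_{j\notin I}c_j\rho_{j,b}=\frac{\|c\|_1}{\sqrt{m+1}}P_E\omega'+\sum_{j\notin I}c_jP_E\omega_{j,b}.$$
The right side is a standard Gaussian matrix with $\dim E$ rows applied to $(\|c\|_1/\sqrt{m+1},c)$.

Unit vectors of this form satisfy $\|c\|_1\le\sqrt{m+1}$. Their Gaussian width is therefore at most $1+\sqrt{2(m+1)\Lambda}\le3\sqrt{(m+1)\Lambda}$. Apply Lemma 1.7 with $t=3\sqrt{(m+1)\Lambda}$. Outside an event of probability at most $(2T)^{-4(m+1)}$,
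$$\Big\|P_E\sum_{j\notin I}c_j\rho_{j,b}\Big\|\ge\sqrt\Lambda\,\|c\|_1\qquad\text{for all }c\ge0.$$
Since $\sum_{m\geq0}T^m(2T)^{-4(m+1)}\le1/(2T)$, this holds for all $I$ simultaneously with the claimed probability.

Now take $I=A_{l-1}$; if $|I|=T$ there is nothing to prove. By (4.2) and the definition of $E$,
$$P_Ey^l_b=-(BD_b)^{-1/2}P_E\sum_{j\notin I}\lambda_j\rho_{j,b}.$$
Thus $\sigma(y^l)\ge\sqrt\Lambda\sum_{j\notin I}\lambda_j/(BD_b)$. As $BD_b\le312(m+1)\Lambda^2$, this proves (4.3).

*Step 2: deleting one inequality.* Let $\tilde w_j=w^l(\{1,\dots,T\}\setminus\{j\})$, with $Y$-component $\tilde y_j$. Set
$$\Delta_j=\langle a_j\mid\tilde w_j\rangle,\qquad\sigma_j=\sigma(\tilde y_j).$$
Conditionally on all $\omega_{i,b}$ with $i\ne j$, the variable $\Delta_j$ is Gaussian with standard deviation $\sigma_j$.

The standard Gaussian density $\phi$ satisfies $\phi(u)\le7\phi(u+\Lambda^{-1/2})$ for $u\le\sqrt{2\Lambda}$. Its mass beyond $\sqrt{2\Lambda}$ is at most $1/T$. Hence, whatever the conditional mean of $\Delta_j$,
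$$\mathbb P(\Delta_j>0)\le7\,\mathbb P\big(\Delta_j>\sigma_j/\sqrt\Lambda\big)+1/T.$$

Suppose that $j\notin A_{l-1}$. By (4.2), $\tilde w_j$ is the projection of $q^l$ onto the cone defined without inequality $j$. If also $\Delta_j\le0$, then $\tilde w_j=w^l$ and $\lambda_j=0$.

Call $j$ **strong** if $j\notin A_{l-1}$ and $\Delta_j>\sigma_j/\sqrt\Lambda$. We have shown that
$$\mathbb P(j\in A_l\setminus A_{l-1})\le7\,\mathbb P(j\in A_{l-1})+7\,\mathbb P(j\text{ is strong})+1/T.\tag{4.4}$$

*Step 3: counting the strong indices.* Assume (4.3) and $\max_j\|\theta_j\|\le3$, so that $\|a_j\|^2\le11$. These conditions fail with probability at most $1/T$.

Let $j$ be strong. By the optimality conditions, $w^l$ is the projection of $q^l-\lambda_ja_j$ onto the cone defined without inequality $j$. Hence $\|w^l-\tilde w_j\|\le\lambda_j\|a_j\|$. Since $\langle a_j\mid w^l\rangle\le0$, we get $0<\Delta_j\le11\lambda_j$, and then
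$$\sigma(y^l)\le\sigma_j+4\lambda_j\le15\sqrt\Lambda\,\lambda_j.$$
By (4.3),
$$\sum_{i\notin A_{l-1}}\lambda_i\le4680\,(|A_{l-1}|+1)\Lambda^2\lambda_j.$$
So at most $4680(|A_{l-1}|+1)\Lambda^2$ indices are strong. The exceptional event adds at most $1$ to their expected number.

Summing (4.4) over $j$ gives
$$\mathbb E|A_l|+1\le(9+32760\Lambda^2)\big(\mathbb E|A_{l-1}|+1\big)\le(200\Lambda)^2\big(\mathbb E|A_{l-1}|+1\big).$$
Since $A_0=\emptyset$, the result follows by induction. ∎

### 4.2 Methods with little reuse

**Proof of Theorem 1.2(ii).** Put $\Lambda_N=\ln(10N)$ and $T=\lceil4N(100\Lambda_N)^{4\ell}\rceil$. Since $\ell\le\Lambda_N$,
$$\Lambda\le\Lambda_N\big(1+4\ln(100\Lambda_N)\big)\le24\Lambda_N^2.$$
Hence $200\Lambda\le(100\Lambda_N)^2$, and
$$N(200\Lambda)^{2\ell}\le T/4.\tag{4.5}$$

*The instances.* Let $\mathbb B$ be the unit ball of $\mathcal H$, and let $V=\mathbb R\times\mathbb R^T\times\{0\}$. Take $F(t,x,y)=t$, $x^0=0$ and
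$$C=\{(t,x,0)\in\mathbb B:\varepsilon_jx_j\le t\ \text{ for all }j\}.$$
A draw is $V$ with probability $1/2$. Otherwise it is $Q\cap\mathbb B$, built from new Gaussian vectors. Every draw contains $C$.

Assumption (A2) holds with $z=(\frac12,0,0)$ and $r=\frac13$, and we may take $s=5$ and $G=R=1$. The point $-(1,\varepsilon,0)/\sqrt{T+1}$ belongs to $C$, so $F^*\le-1/\sqrt{T+1}$.

To verify (A1), fix $w\in\mathcal H$ and suppose that $\max_j\|\theta_j\|\le3$. Let $w'=(t',x',y')$ be the projection of $w$ onto $Q\cap\mathbb B$. The point $P_{\mathbb B}(t'+3\|y'\|,x',0)$ belongs to $C$ and is within $4\|y'\|$ of $w'$. Also $\|y'\|\le d_V(w)+\|w-w'\|$. Therefore
$$d_C(w)^2\le50\big(d_V(w)^2+d_{Q\cap\mathbb B}(w)^2\big).$$
By (4.1), this holds with probability at least $1/2$ over the Gaussian vectors. So (A1) holds with $\kappa=200$.

*The error.* Choose the signs uniformly at random and run any $(N,\ell)$-method. Since $Q$ is a cone, $P_{Q\cap\mathbb B}=P_{\mathbb B}P_Q$.

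Number the draws in order of appearance, and consider the $i$-th one when it is of the second type. Condition on the signs, the seed and all the other draws. Each query to this draw is then a Borel function of its previous answers. Proposition 4.1 applies, after padding with zero queries if necessary.

By (4.5), the expected number of indices that are ever active is at most $T/4$. So some fixed $j$ is ever active with probability at most $1/4$.

Now run the method with inequality $j$ deleted from every draw. This run does not depend on $\varepsilon_j$, so its output satisfies $\varepsilon_jx_j\ge0$ with probability at least $1/2$. The two runs coincide if $j$ is never active. Hence the true output $w=(t,x,y)$ satisfies $\varepsilon_jx_j\ge0$ with probability at least $1/4$.

On this event, write $P_Cw=(t',x',0)$. Then $t'\ge\varepsilon_jx'_j\ge-d_C(w)$, so $\operatorname{err}(w)\ge1/\sqrt{T+1}$. For some choice of signs, therefore,
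$$\mathbb E\operatorname{err}\ge\frac1{4\sqrt{T+1}}\ge\frac1{10\sqrt N(100\Lambda_N)^{2\ell}}.\qquad∎$$

**Remark 4.2** Every draw of the second type satisfies $Q\cap\mathbb B\cap V=C$, and $V$ is known. A single such draw therefore determines the problem. The difficulty lies in extracting that information with few projections per draw.

### 4.3 Methods with unrestricted reuse

**Proof of Theorem 1.2(iii).** Let $T=N+1$, and let $a_1,\dots,a_T$ be a uniformly distributed orthonormal system in $\mathbb R^d$. Set $s_0=1/(2\sqrt T)$, $\eta=s_0/(2T)$ and $s_j(x)=\langle a_j\mid x\rangle$ for $j\ge1$. For $c\in\{0,1\}$, define
$$\psi_c(x)=\Big(\sum_{1\le j\le T,\ j\equiv c\ (\mathrm{mod}\ 2)}\big(s_{j-1}(x)-s_j(x)-\eta\big)_+^2\Big)^{1/2},\qquad S_c=\{(t,x)\in\mathbb B:\psi_c(x)\le t\},$$
where $\mathbb B$ is the unit ball of $\mathbb R\times\mathbb R^d$. Each $\psi_c$ is convex and $\sqrt2$-Lipschitz. Draw $S_0$ and $S_1$ with equal probabilities. Take $C=S_0\cap S_1$, $F(t,x)=t$ and $x^0=0$.

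*The constants.* Both functions $\psi_c$ vanish at $\hat x=s_0\sum_ja_j$, which has norm $1/2$. Hence $F^*=0$. Moreover $B(z,r)\subset C$ for $z=(\frac12,\hat x)$ and $r=\frac15$, so we may take $s=9$.

Given $w$, let $w'=P_{S_0}w$ and $\Delta=d_{S_1}(w')$. The point $(rw'+\Delta z)/(r+\Delta)$ lies in $C$ and is within $10\Delta$ of $w'$. Thus $d_C\le11(d_{S_0}+d_{S_1})$, and (A1) holds with $\kappa=500$.

*The error.* Consider a modified run in which, at step $n$, the sums defining $\psi_c$ are restricted to $j\le n$. Given the seed and the draws, its $n$-th answer depends only on $a_1,\dots,a_n$. If $c\not\equiv n$, it depends only on $a_1,\dots,a_{n-1}$. In either case the omitted terms involve only later vectors $a_i$.

The answer lies in $\mathbb B$, so its scalar product with each such $a_i$ has conditional second moment at most $1/(d-T)$. For large $d$, with probability at least $3/4$, all these products have absolute value at most $\eta/2$. The omitted terms then vanish. Each modified answer is then the projection onto a superset of $S_c$ and belongs to $S_c$, so the two runs coincide.

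The modified output is unchanged when $a_T$ is replaced by $-a_T$. Hence the true output $w=(t,x)$ satisfies $s_T(x)\le0$ with probability at least $1/4$. In that case $\sum_j(s_{j-1}-s_j-\eta)\ge s_0/2$. By the Cauchy–Schwarz inequality, $\max_c\psi_c(x)\ge1/(4\sqrt2\,T)$.

With $P_Cw=(t',x')$, we have $t'\ge0$ and $t'+\sqrt2\,d_C(w)\ge\max_c\psi_c(x)$. So $\operatorname{err}(w)\ge1/(8T)$ on this event. Some orthonormal system therefore gives $\mathbb E\operatorname{err}\ge1/(32T)$. ∎

## 5 Conclusions and future work

Under linear regularity and a relative interior condition, the worst-case efficiency of random projections depends on how often a drawn set may be reused. Bounded or slowly growing reuse leaves the exponent at $1/2$. Reuse of order $N^a$, $0<a\le1$, gives an exponent of at least $(1+a)/2$, and unrestricted reuse gives the optimal exponent $1$.

The following questions remain open.

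- (a) What is the exact rate for intermediate $\ell$? In particular, does logarithmic reuse already improve the exponent $1/2$?
- (b) Does Theorem 1.2(ii) remain true when $C$ must contain a full-dimensional ball of fixed radius?
- (c) What is the optimal dependence on $\kappa$ and $s$?

## References

[T] Thesis on random binary and randomized Kaczmarz projections in primal-dual convex optimization, Departamento de Matemática (the starting point of this paper; see also [3]).

[1] Z. Allen-Zhu, How to make the gradients small stochastically, NeurIPS, 2018.

[2] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[3] L. Briceño-Arias, J. Deride and C. Vega, Random activations in primal-dual splittings for monotone inclusions with a priori information, arXiv:2011.02652.

[4] L. Briceño-Arias and S. López Rivera, A projected primal-dual splitting for solving constrained monotone inclusions, arXiv:1805.11687.

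[5] G. Calafiore and M. C. Campi, Uncertain convex programs: randomized solutions and confidence levels, *Math. Program.* 102 (2005).

[6] A. Chakraborty and A. Nedić, Randomized feasibility methods for constrained optimization with adaptive step sizes, arXiv:2601.20076.

[7] P. L. Combettes and J.-C. Pesquet, Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping, *SIAM J. Optim.* 25 (2015).

[8] L. Condat, A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms, *J. Optim. Theory Appl.* 158 (2013).

[9] O. Fercoq, A. Alacaoglu, I. Necoara and V. Cevher, Almost surely constrained convex optimization, arXiv:1902.00126.

[10] Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, Lecture Notes in Math. 1317, Springer, 1988.

[11] A. Kundu, F. Bach and C. Bhattacharyya, Convex optimization over intersection of simple sets: improved convergence rate guarantees via an exact penalty approach, arXiv:1710.06465.

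[12] K. Mishchenko and P. Richtárik, A stochastic decoupling method for minimizing the sum of smooth and non-smooth functions, arXiv:1905.11535.

[13] I. Necoara, P. Richtárik and A. Patrascu, Randomized projection methods for convex feasibility problems: conditioning and convergence rates, arXiv:1801.04873.

[14] A. Nedić, Random algorithms for convex minimization problems, *Math. Program.* 129 (2011).

[15] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[16] A. Patrascu and I. Necoara, Nonasymptotic convergence of stochastic proximal point methods for constrained convex optimization, *J. Mach. Learn. Res.* 18 (2018).

[17] H. Robbins and D. Siegmund, A convergence theorem for non negative almost supermartingales and some applications, in *Optimizing Methods in Statistics*, Academic Press, 1971.

[18] J. A. Tropp, Convex recovery of a structured signal from independent random linear measurements, in *Sampling Theory, a Renaissance*, Birkhäuser, 2015.

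[19] B. C. Vũ, A splitting algorithm for dual monotone inclusions involving cocoercive operators, *Adv. Comput. Math.* 38 (2013).

[20] M. Wang and D. P. Bertsekas, Stochastic first-order methods with random constraint projection, *SIAM J. Optim.* 26 (2016).

[21] B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, NeurIPS, 2016.
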